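# Tight Optimality Gaps for Sparse Fair PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse fair PCA (SFPCA) asks for a unit vector in $\mathbb R^n$ with at most $k$ nonzero entries that maximizes the smallest variance explained in $s$ groups. Li and Xie proposed a mixed-integer semi-definite program (MISDP) for SFPCA and left the optimality gap of its continuous relaxation open. We determine this gap. It is infinite when $k<\min\{s,n\}$. When $s\le k$, its worst case over $n$ is $\Theta(s^2+\sqrt{sk})$, and for each $n$ it equals $s^2+\min\{\sqrt{sk},n/k\}$ up to a logarithmic factor. Thus the $s^2$ loss known from the dense problem adds to the loss caused by sparsity instead of multiplying it. The upper bound comes from a polynomial-time rounding algorithm, which rests on a plank lemma for sums of eigenvalues. We also show that valid inequalities cannot help much. The exact convex hull has gap $\Theta(s^2)$, and under the planted clique hypothesis no tractable convex relaxation improves the exponent of $\sqrt{sk}$.

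**Key words:** Sparse PCA, Fairness, Semi-definite Program, Optimality Gap, Plank Theorem, Randomized Rounding

## 1. Introduction

We consider sparse fair principal component analysis, namely the problem

$$
\text{(SFPCA)}\qquad w^*:=\max_{x\in\mathbb R^n}\Big\{\min_{j\in[s]}x^\top A_jx:\ \|x\|_2=1,\ \|x\|_0\le k\Big\},\tag{1}
$$

where $A_1,\dots,A_s\succeq0$ are the covariance matrices of $s$ groups and $k\in[n]$. Li and Xie [11, Section 8] formulated an MISDP for (1), whose continuous relaxation is

$$
\overline w:=\max_{X\succeq0,\ z\in[0,1]^n}\Big\{\min_{j\in[s]}\operatorname{tr}(A_jX):\ \operatorname{tr}X=1,\ \sum_i z_i=k,\ \sum_l X_{il}^2\le X_{ii}z_i,\ \Big(\sum_l|X_{il}|\Big)^2\le kX_{ii}z_i,\ \forall i\Big\}.\tag{2}
$$

We also consider the fair version of the basic relaxation of d'Aspremont et al. [5],

$$
\overline w_B:=\max_{X\succeq0}\Big\{\min_{j\in[s]}\operatorname{tr}(A_jX):\ \operatorname{tr}X=1,\ \sum_{i,l}|X_{il}|\le k\Big\}.\tag{3}
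$$

By the Cauchy–Schwarz inequality, every $X$ feasible to (2) is feasible to (3) [11, Proposition 3]. Hence $w^*\le\overline w\le\overline w_B$.

The *optimality gap* $\Gamma(n,k,s)$ is the smallest $\gamma$ such that $\overline w\le\gamma w^*$ on all instances. Li and Xie proved that $\Gamma(n,k,1)\le\min\{k,n/k\}$. The fair case is the one empty entry in their table of gaps, and they pose it as an open direction in their conclusion.

### 1.1. Relevant Literature

**Sparse PCA:** For one group, Chan et al. [3] obtained a $\min\{\sqrt k,n/k\}$-factor approximation by truncation. They also showed that (3) has gap $\exp\exp(\Omega(\sqrt{\log\log n}))$. Krauthgamer et al. [10] showed that (3) is weak on random covariance matrices. Del Pia and Zhou [6] round (3) within a factor $k$, and within $O(\log n)$ under an assumption on the solution. Cifuentes and Li [4] refine the bound $\min\{k,n/k\}$ by a data-dependent term for another relaxation. These results concern a single quadratic form.

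**Fair PCA:** Fair PCA was studied in [14, 17]. Without the sparsity constraint, (1) is equivalent to the minimum-norm problem of Luo et al. [12], who proved that the semi-definite gap lies between $2s^2/\pi^2$ and $27s^2/\pi$. Their result also covers (2) with binary $z$, because the support is then fixed. It does not cover fractional $z$, for which their Gaussian rounding returns a dense vector. Xu et al. [20] added binary variables that select constraints, whereas here they select features. We know of no earlier bound on $\Gamma(n,k,s)$ for general $s$ and $k<n$.

**Plank Theorems:** Bang [1] showed that a suitable signed sum of normal vectors avoids a given family of slabs. We use his sign-flipping argument with randomly chosen eigenvectors as the normals.

### 1.2. Summary of Contributions

A group can lose variance in rounding for two reasons. If its value comes from few directions, the rounded vector may be nearly orthogonal to them. If its value comes from many directions, they may be expensive to reach with $k$ features. We treat the two kinds of groups in such a way that they do not interfere. Our contributions are as follows.

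(i) For $s\le k$, we round any solution of (3) so that every group loses at most a factor $O(s^2+\min\{\sqrt{sk},n/k\})$.

(ii) We construct instances of (2) that match this bound up to a factor $O(\ln(en/k))$ for all $n$, and up to a constant once $n$ exceeds a fixed polynomial in $k$.

(iii) We show that the condition $s\le k$ and the term $s^2$ are needed by every convex relaxation of the feasible set. The term $\sqrt{sk}$ disappears for the convex hull, but its exponent is optimal among tractable relaxations under the planted clique hypothesis.

**Table 1. Summary of optimality gaps**

| Relaxation | Range | Optimality gap |
|---|---|---|
| Any convex relaxation | $k<\min\{s,n\}$ | $\infty$ |
| (2) and (3) | $s\le k$, $n\ge c_2k^{12}$ | $\Theta(s^2+\sqrt{sk})$ |
| (2) and (3) | $s\le k\le n$ | $s^2+\min\{\sqrt{sk},n/k\}$, up to $O(\ln(en/k))$ |
| Convex hull | $s\le k\le n$ | $\Theta(s^2)$ |
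| Any tractable convex relaxation | as in Theorem 4 | at least $(sk)^{1/2-\varepsilon}$ (conditional) |

*Organization:* Section 2 presents the rounding algorithm. Section 3 gives the matching examples, Section 4 treats stronger relaxations, and Section 5 concludes. Most lemmas are proved in Appendix A.

*Notation:* For $M\succeq0$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its eigenvalues, continued by zeros, and let $\Lambda_r(M):=\lambda_1(M)+\dots+\lambda_r(M)$. Let $w_\ell(M)$ be the maximum of $x^\top Mx$ over unit vectors with at most $\ell$ nonzero entries. The constants $c_0,c_1,c_2$ and those in $O,\Omega,\Theta$ are absolute. Running times count eigenvalue decompositions and the solution of linear and semi-definite programs as exact polynomial-time steps.

## 2. Rounding Algorithm and Upper Bound

Throughout this section, $s\le k$ and $X$ is feasible to (3).

### 2.1. Dominating a Fractional Solution

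**Definition 1.** A *cover* of $X$ is a finite family $\mathcal U$ of vectors with $X\preceq\sum_{u\in\mathcal U}uu^\top$. Its *cost* is

$$
\kappa(\mathcal U):=\sum_u\|u\|_2^2+\frac1k\min\Big\{s\sum_u\|u\|_1^2,\ n\sum_u\|u\|_2^2\Big\}.
$$

**Lemma 1.** *From $X$ one can compute*

*(i) a matrix $\Delta=\operatorname{Diag}(\zeta)$ with $\zeta\in[0,1]^n$, $\sum_i\zeta_i\le k$ and $X\preceq2\Delta$; and*

*(ii) a cover with at most $2n$ vectors and cost at most $4\min\{\sqrt{sk},n/k\}$.*

*Proof.* See Appendix A.1. □

### 2.2. Two Rounding Procedures

The first procedure serves groups whose leading eigenvalues are large on average. Its directions are drawn before the offsets $p_j$ are known, which will let us protect the other groups from it.

**Lemma 2.** *Let $\mu>0$, and let $T_1,\dots,T_t$ be matrices with the same number of columns such that $\Lambda_j(T_j^\top T_j)\ge j\mu$ for all $j\in[t]$. One can sample vectors $b_1,\dots,b_t$ such that, with probability at least $7/8$, both of the following hold:*

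*(i) $\|\sum_i\epsilon_ib_i\|_2\le32\sqrt{t/\mu}$ for all $\epsilon\in\{\pm1\}^t$; and*

*(ii) for any vectors $p_1,\dots,p_t$, a local search with at most $512t^2$ sign flips finds $\epsilon$ with $\|p_j+T_j\sum_i\epsilon_ib_i\|_2\ge1/2$ for all $j\in[t]$.*

*Proof.* See Appendix A.2. □

The second procedure serves groups whose value is spread over many directions. It combines only $O(t)$ vectors of a cover, which keeps the $\ell_1$-norm small.

**Lemma 3.** *Let $Y=\sum_{u\in\mathcal U}uu^\top$, and let $B_1,\dots,B_t\succeq0$ satisfy $\operatorname{tr}(B_jY)=1$ and $\operatorname{tr}((B_jY)^2)\le\beta$. One can sample a vector $x_0$ such that*

$$
\mathbb E\|x_0\|_2^2\le6\sum_u\|u\|_2^2,\qquad \mathbb E\|x_0\|_1^2\le36t\sum_u\|u\|_1^2,\qquad \mathbb P\big(x_0^\top B_jx_0<\tfrac12\big)\le288\beta\quad\forall j\in[t].
$$

*Proof.* See Appendix A.3. □

### 2.3. Enforcing the Cardinality Constraint

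For one quadratic form, an $\ell_1$-bound is known to substitute for sparsity up to a constant factor [7]. A vertex argument extends this to $s$ forms when $k\ge2s$.

**Lemma 4.** *Let $k\ge2s$. For any $x\ne0$, one can compute $x'$ with $\|x'\|_0\le k$, $\|x'\|_2^2\le\|x\|_2^2+4\|x\|_1^2/k$, and $x'^\top A_jx'\ge x^\top A_jx$ for all $j\in[s]$.*

*Proof.* See Appendix A.4. □

When $k<2s$, we select the support directly.

**Lemma 5.** *Let $\zeta\in[0,1]^n$ satisfy $\sum_i\zeta_i\le k$ and $\sum_i\zeta_i(A_j)_{ii}\ge1/2$ for all $j\in[s]$. In expected polynomial time, one can find a set $S$ with $|S|\le s$ and a renumbering of the groups such that $\Lambda_j((A_j)_{S,S})\ge j/(512k)$ for all $j\in[s]$.*

*Proof.* See Appendix A.5. □

### 2.4. The Algorithm and Its Guarantee

**Algorithm 1** (Rounding for SFPCA)

1. **Input:** $A_1,\dots,A_s$, an integer $k\ge s$, a matrix $X$ feasible to (3), and a cover $\mathcal U$ of $X$.
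2. Replace each $A_j$ with $\operatorname{tr}(A_jX)=0$ by $I$. Scale so that $\operatorname{tr}(A_jX)=1$ for all $j$. Compute $\Delta$ by Lemma 1.
3. If $k<2s$, compute $S$ by Lemma 5. Apply Lemma 2 with $p_j=0$ and with $T_j$ formed by the columns of $A_j^{1/2}$ in $S$. Let $x'$ equal $\sum_i\epsilon_ib_i$ on $S$ and zero elsewhere, and go to line 8.
4. Let $R:=2304s$ and $\Sigma_j:=A_j^{1/2}XA_j^{1/2}$. Call group $j$ *concentrated* if $\Lambda_R(\Sigma_j)\ge1/2$, and *diffuse* otherwise.
5. For the concentrated groups, draw the vectors $b_j$ of Lemma 2 with $T_j:=A_j^{1/2}\Delta^{1/2}$. Let $V:=\operatorname{span}\{\Delta^{1/2}b_j\}$.
6. For the diffuse groups, form the matrices $B_j$ in (5) below and draw $x_0$ by Lemma 3. If there are no diffuse groups, let $x_0:=0$.
7. Find signs by Lemma 2 with $p_j:=A_j^{1/2}x_0$. Apply Lemma 4 to $x:=x_0+\Delta^{1/2}\sum_i\epsilon_ib_i$ to obtain $x'$.
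8. **Output:** $\hat x:=x'/\|x'\|_2$.

A run is abandoned if its local search exceeds the limit in Lemma 2.

**Theorem 1.** *Algorithm 1 runs in expected polynomial time. With probability at least $5/8$, it outputs a vector $\hat x$ feasible to (1) with*

$$
\hat x^\top A_j\hat x\ \ge\ \frac{\operatorname{tr}(A_jX)}{O(s^2+\kappa(\mathcal U))}\qquad\text{for all }j\in[s].
$$

*Proof.* The procedures in Appendix A take expected polynomial time. After the scaling in line 2, it suffices to show that $\|x'\|_0\le k$, $\|x'\|_2^2=O(s^2+\kappa(\mathcal U))$, and $x'^\top A_jx'\ge1/4$ for all $j$.

Suppose first that $k<2s$. Since $X\preceq2\Delta$, we have $\operatorname{tr}(A_j\Delta)\ge1/2$, so Lemma 5 applies. With probability at least $7/8$, Lemma 2 with $\mu=1/(512k)$ gives $x'^\top A_jx'\ge1/4$ for all $j$ and $\|x'\|_2^2=O(sk)=O(s^2)$. Moreover, $\|x'\|_0\le s\le k$.

For $k\ge2s$, the proof has three steps.

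**Step 1 (concentrated groups).** Number these groups $1,\dots,t$. Since $T_jT_j^\top\succeq\Sigma_j/2$, we have $\Lambda_R(T_j^\top T_j)\ge1/4$. The ratio $\Lambda_r/r$ is nonincreasing in $r$, so $\Lambda_j(T_j^\top T_j)\ge j/(4R)$. Thus Lemma 2 applies with $\mu=1/(4R)$. On its good event, every vector $y=\Delta^{1/2}\sum_i\epsilon_ib_i$ satisfies

$$
\|y\|_2^2\le4096sR,\qquad\|y\|_1^2\le4096sRk.\tag{4}
$$

The first bound uses $\zeta_i\le1$. The second uses the Cauchy–Schwarz inequality and $\sum_i\zeta_i\le k$.

**Step 2 (diffuse groups).** Fix a diffuse group $j$, and let $Y=\sum_uuu^\top$. Let $Q$ be the orthogonal projection onto $(A_j^{1/2}V)^\perp$, and let $\Sigma':=QA_j^{1/2}YA_j^{1/2}Q$. Since $Y\succeq X$ and $\dim V\le s\le R$, eigenvalue interlacing gives

$$
\lambda_r(\Sigma')\ge\lambda_r(Q\Sigma_jQ)\ge\lambda_{r+R}(\Sigma_j)=:\sigma_r\qquad\forall r\ge1.
$$

Because $\operatorname{tr}\Sigma_j=1$ and $\Lambda_R(\Sigma_j)<1/2$, we have $\sigma:=\sum_r\sigma_r>1/2$ and $\sigma_r\le1/(2R)$.

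Let $W$ have the eigenvectors of $\Sigma'$ and the eigenvalues $\sigma_r/\lambda_r(\Sigma')$, where $0/0:=0$. Then $0\preceq W\preceq I$. Define

$$
B_j:=\sigma^{-1}A_j^{1/2}QWQA_j^{1/2}.\tag{5}
$$

This matrix vanishes on $V$ and satisfies $0\preceq B_j\preceq2A_j$. Furthermore,

$$
\operatorname{tr}(B_jY)=\frac{\operatorname{tr}(W\Sigma')}{\sigma}=1,\qquad \operatorname{tr}((B_jY)^2)=\frac{\sum_r\sigma_r^2}{\sigma^2}\le\frac1R.
$$

We apply Lemma 3 conditionally on the vectors $b_j$. With probability at least $1-288s/R=7/8$, all diffuse groups have $x_0^\top B_jx_0\ge1/2$. Using also $\|x_0\|_1^2\le n\|x_0\|_2^2$, we get $\mathbb E[\|x_0\|_2^2+4\|x_0\|_1^2/k]\le144\kappa(\mathcal U)$. Hence, with probability at least $7/8$,

$$
\|x_0\|_2^2+4\|x_0\|_1^2/k\le1152\,\kappa(\mathcal U).\tag{6}
$$

**Step 3 (combination).** The three good events hold together with probability at least $5/8$. Write the vector of line 7 as $x=x_0+y$ with $y\in V$. A concentrated group has $x^\top A_jx\ge1/4$ by Lemma 2(ii). A diffuse group has

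$$
x^\top A_jx\ge\tfrac12x^\top B_jx=\tfrac12x_0^\top B_jx_0\ge\tfrac14.
$$

By (4), (6) and the triangle inequality, $\|x\|_2^2+4\|x\|_1^2/k=O(s^2+\kappa(\mathcal U))$. Lemma 4 completes the proof. □

Applying Theorem 1 to an optimal solution of (3), with the cover of Lemma 1(ii), gives the upper bound.

**Corollary 1.** *For $s\le k\le n$,*

$$
w^*\le\overline w\le\overline w_B\le O\big(s^2+\min\{\sqrt{sk},n/k\}\big)\,w^*,
$$

*and SFPCA has a randomized polynomial-time approximation algorithm with this factor.*

We make three remarks. (i) The factor is at most $O(s^2+(sn)^{1/3})$ for every $k\ge s$. (ii) For $s=1$, it replaces $k$ by $O(\sqrt k)$ in the bound of [11], in line with the approximation factor of [3]. (iii) Theorem 1 holds group by group, so the same gap bound holds for any monotone, positively homogeneous fairness objective.

## 3. Tightness of the Optimality Gap

### 3.1. Two Obstructions for All Convex Relaxations

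**Definition 2.** A *convex relaxation* $\mathcal K$ is a family of compact convex sets $\mathcal K_{n,k}$ of positive semi-definite $n\times n$ matrices, where $\mathcal K_{n,k}$ contains $xx^\top$ for every $x$ feasible to (1). Its value on an instance is $\max_{X\in\mathcal K_{n,k}}\min_j\operatorname{tr}(A_jX)$, and its optimality gap is denoted by $\Gamma_{\mathcal K}(n,k,s)$.

This definition includes (2), (3), and their strengthenings by convex valid inequalities that do not depend on the data.

**Example 1.** For $k<\min\{s,n\}$, let $A_j=e_je_j^\top$ for $j\le k+1$, and $A_j=A_1$ otherwise.

**Example 2** (Luo et al. [12]). For $2\le s\le k$, let $A_j=a_ja_j^\top$ with $a_j=\cos(j\pi/s)e_1+\sin(j\pi/s)e_2$.

**Proposition 1.** *Every convex relaxation has $\Gamma_{\mathcal K}(n,k,s)=\infty$ if $k<\min\{s,n\}$, and $\Gamma_{\mathcal K}(n,k,s)\ge2s^2/\pi^2$ if $s\le k$.*

*Proof.* In Example 1, every feasible $x$ misses one of the first $k+1$ features, so $w^*=0$. The average of $e_1e_1^\top,\dots,e_{k+1}e_{k+1}^\top$ has value $1/(k+1)$.

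In Example 2, the matrix $(e_1e_1^\top+e_2e_2^\top)/2$ has value $1/2$. Every direction in the plane is within angle $\pi/(2s)$ of a line orthogonal to some $a_j$. Hence $w^*\le\sin^2(\pi/(2s))\le\pi^2/(4s^2)$. For $s=1$ the claim is trivial. □

### 3.2. A Lower Bound for All $n$

From now on, let $s\le k$ and $\ell:=\lfloor2k/s\rfloor$, so that $k/s\le\ell\le2k/s$. In the next example, a feasible vector must divide its $k$ features among the groups, whereas the relaxation gives each group the whole budget.

**Example 3.** Let $A\succeq0$ be an $N\times N$ matrix with $k\le sN\le n$. Choose $s$ disjoint blocks of $N$ features. Let $A_j$ equal $A$ on block $j$ and zero elsewhere.

**Lemma 6.** *In Example 3:*

*(i) $w^*\le2w_\ell(A)/s$; and*

*(ii) if $K\succeq0$ has unit diagonal and absolute row sums at most $k$, then $\overline w\ge\operatorname{tr}(AK)/(sN)$.*

*Proof.* (i) Let $x^j$ be block $j$ of a feasible $x$. Since $\sum_j(\|x^j\|_2^2+\|x^j\|_0/k)\le2$, some $j$ has both $\|x^j\|_2^2\le2/s$ and $\|x^j\|_0\le\ell$.

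(ii) Let $X$ equal $K/(sN)$ on each diagonal block and let $z_i=k/(sN)$ on the blocks, with zeros elsewhere. Since $|K_{il}|\le1$, each feature $i$ in a block satisfies

$$
\sum_lX_{il}^2\le\frac{k}{(sN)^2}=X_{ii}z_i,\qquad\Big(\sum_l|X_{il}|\Big)^2\le\frac{k^2}{(sN)^2}=kX_{ii}z_i.
$$

Thus $(X,z)$ is feasible to (2) and has the stated value. □

We take $A=G^\top G/m$, where $G$ has independent uniform columns $g_1,\dots,g_N\in\{\pm1\}^m$. An $m\times r$ random sign matrix has norm $O(\sqrt m+\sqrt r+\tau)$ with probability at least $1-2e^{-\tau^2}$ [18, Theorem 4.4.5]. Choose $\tau^2=r\ln(eN/r)+3$ and take a union bound over supports. For each $r\in[N]$, this gives

$$
w_r(A)\le c_0\Big(1+\frac{r\ln(eN/r)}{m}\Big)\quad\text{with probability at least }0.9.\tag{7}
$$

Our first choice of $K$ is built from the sample covariance matrix itself, an idea used for one group in [10].

**Theorem 2.** *For $s\le k\le n$ and $L:=\ln(en/k)$,*

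$$
\Gamma(n,k,s)=\Omega\Big(s^2+\min\Big\{\sqrt{sk/L},\ \frac{n}{kL}\Big\}\Big).
$$

*Proof.* By Proposition 1, only the second term needs proof. Since $\Gamma\ge1$, we may assume that $k\ge2$ and $n\ge8kL$.

Let $N=\lfloor n/s\rfloor\ge n/(2s)$ and $m=\lceil\ell L\rceil\le4kL/s$. Then $\ell\le m\le N$ and $sN\ge k$. By (7) with $r=\ell$ and $r=N$, some outcome has $w_\ell(A)\le2c_0$ and $\lambda_1(A)\le2c_0N/m$.

The matrix $A$ has unit diagonal, so its $i$th absolute row sum is at most

$$
\sqrt{N(A^2)_{ii}}\le\sqrt{N\lambda_1(A)}\le N\sqrt{2c_0/m}=:\rho.
$$

Let $\theta=\min\{1,(k-1)/\rho\}$ and $K=(1-\theta)I+\theta A$. This $K$ meets the conditions of Lemma 6(ii). Since $A$ has trace $N$ and rank at most $m$, we have $\operatorname{tr}(A^2)\ge N^2/m$. Therefore,

$$
\frac{\overline w}{w^*}\ge\frac{\operatorname{tr}(AK)}{2Nw_\ell(A)}\ge\frac1{4c_0}\min\Big\{\frac Nm,\frac{k-1}{\sqrt{2c_0m}}\Big\}.
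$$

Substituting the bounds on $N$ and $m$ finishes the proof. □

### 3.3. Removing the Logarithm

The preceding $K$ puts its weight on typical entries of $A$, which have size $m^{-1/2}$. To remove the logarithm, we move the weight to the rare entries of size $\ell^{-1/2}$. For $\alpha\in[0,1]$ and $g,g'\in\{\pm1\}^m$, define

$$
f_\alpha(g,g'):=\prod_{a\in[m]}\big(1+\alpha\,g(a)g'(a)\big).
$$

This is the kernel of the noisy hypercube. Chan et al. [3] use the noisy hypercube to define an objective; here it supplies the fractional solution. The diagonal of the sampled kernel matrix is far too large for our purpose. The next lemma shows that the matrix stays almost positive semi-definite when its diagonal is deleted. Qualitative results of this kind for a fixed kernel appear in [9].

**Lemma 7.** *Let $k\ge2$ and $N\ge c_1k^{11}$ for a sufficiently large $c_1$. Let $m=\lceil\ell\ln N\rceil$ and $\alpha=1/(4\sqrt\ell)$. Define $H_{ii}=0$ and $H_{il}=f_\alpha(g_i,g_l)/N\ge0$ for $i\ne l$. With probability at least $0.8$,*

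*(i) all row sums of $H$ are at most $2$;*

*(ii) $\operatorname{tr}(AH)\ge\alpha N/2$; and*

*(iii) $H\succeq-I/k$.*

*Proof.* See Appendix A.6. □

**Theorem 3.** *There is a constant $c_2$ such that, for $s\le k$ and $n\ge c_2k^{12}$,*

$$
\Gamma(n,k,s)=\Theta\big(s^2+\sqrt{sk}\big).
$$

*The same holds for the gap of (3).*

*Proof.* By Corollary 1 and Proposition 1, it remains to show that $\Gamma=\Omega(\sqrt{sk})$ for $k\ge2$. Take $c_2=2c_1$ and $N=\lfloor n/s\rfloor\ge c_1k^{11}$. By (7), some outcome satisfies $w_\ell(A)\le3c_0$ together with the conclusions of Lemma 7.

Let $K=I+\frac{k-1}2H$. It is positive semi-definite, has unit diagonal, and has absolute row sums at most $k$. Lemma 6 gives

$$
\frac{\overline w}{w^*}\ge\frac{(k-1)\alpha/4}{6c_0}=\frac{k-1}{96c_0\sqrt\ell}=\Omega(\sqrt{sk}).\qquad\square
$$

The two terms cross at $k=s^3$. For $s\le k\le s^3$, the gap has the same order as in the dense problem.

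## 4. Extension to Stronger Relaxations

The strongest convex relaxation is the convex hull of the matrices $xx^\top$ with $x$ feasible to (1).

**Corollary 2.** *For $s\le k\le n$, the convex hull has optimality gap $\Theta(s^2)$.*

*Proof.* A point of the hull is feasible to (3) and has the form $\sum_uuu^\top$ with $\|u\|_0\le k$ and $\sum_u\|u\|_2^2=1$. Since $\|u\|_1^2\le k\|u\|_2^2$, this cover costs at most $1+s$. Apply Theorem 1 and Proposition 1. □

Thus valid inequalities can remove the term $\sqrt{sk}$ in principle. Call $\mathcal K$ *tractable* if $\max_{X\in\mathcal K_{n,k}}\operatorname{tr}(AX)$ can be approximated within a factor $2$ in polynomial time for all rational $A\succeq0$.

The *planted clique hypothesis* states that, for every $\delta\in(0,1/2)$, no randomized polynomial-time test with vanishing error distinguishes the random graph $\mathcal G(M,1/2)$ from the same graph with a clique planted on $\lceil M^{1/2-\delta}\rceil$ random vertices. Its use for sparse PCA and restricted isometries follows [2, 19]. Our reduction passes to tuples of vertices, as in standard graph product constructions, and then uses Example 3.

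We need the following fact [8, Theorem 12.31]. Suppose that the rows of $G\in\mathbb R^{m\times N}$ evaluate $N$ orthonormal functions, each bounded by $1$ in absolute value, at independent points drawn from the underlying probability measure. If $m/(\ell\ln^4N)$ exceeds an absolute constant, then

$$
w_\ell(G^\top G/m)\le2\quad\text{with probability at least }1-N^{-\ln^3N}.\tag{8}
$$

**Theorem 4.** *Assume the planted clique hypothesis. Let $\mathcal K$ be a tractable convex relaxation, $\varepsilon>0$, and $\omega\in[0,1/3]$. Then, for infinitely many $k$ and with $s=\lceil k^\omega\rceil$,*

$$
\sup_n\Gamma_{\mathcal K}(n,k,s)>(sk)^{1/2-\varepsilon}.
$$

*Proof.* Suppose that the inequality fails for all large $k$, and let $\delta=\min\{\varepsilon/2,1/10\}$.

Given a graph on $M$ vertices, fix disjoint vertex sets $P_1,P_2$ of size $m=\lfloor M/2\rfloor$. For $p\in P_1$ and $q\in P_2$, let $\xi_{pq}=1$ if $p$ and $q$ are adjacent, and $-1$ otherwise. Define $G_{p,J}=\prod_{q\in J}\xi_{pq}$, where $J$ ranges over the $N=\binom m4$ four-element subsets of $P_2$.

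Let $k=\lfloor(m/\ln^5m)^{1/(1-\omega)}\rfloor$. Then

$$
k\le m^{3/2},\qquad k/s=m^{1-o(1)},\qquad\ell\le2m/\ln^5m.
$$

Build Example 3 from $A=G^\top G/m$ with $n=sN$. In polynomial time we can approximate

$$
v:=\min_{j\in[s]}\ \max_{X\in\mathcal K_{n,k}}\operatorname{tr}(A_jX)
$$

within a factor $2$.

*No planted clique.* Distinct parities are orthonormal, so (8) gives $w_\ell(A)\le2$ with probability $1-o(1)$. Then $w^*\le4/s$ by Lemma 6(i). The average of the $s$ maximizers in the definition of $v$ lies in $\mathcal K_{n,k}$ and has value at least $v/s$. Hence

$$
v\le4(sk)^{1/2-\varepsilon}\le\sqrt{sk}\;m^{-\varepsilon+o(1)}.
$$

*Planted clique.* With probability $1-o(1)$, the clique has at least $a=\lceil m^{1/2-\delta}/2\rceil$ vertices in each of $P_1$ and $P_2$. For large $m$ we have $\binom a4\ge m^{3/2}\ge k$, so $G$ contains an all-ones $a\times k$ submatrix. The uniform unit vector on those $k$ columns, placed in any block, shows that

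$$
v\ge ak/m=\sqrt{sk}\;m^{-\delta-o(1)}.
$$

Since $\delta<\varepsilon$, the estimate of $v$ distinguishes the two cases, contradicting the hypothesis. □

For $k^{1/3}\le s\le k$ no hypothesis is needed, because Proposition 1 already gives a gap of $\Omega(s^2)=\Omega(\sqrt{sk})$.

## 5. Conclusion

For $s\le k$, the continuous relaxation of Li and Xie for SFPCA has worst-case gap $\Theta(s^2+\sqrt{sk})$, and polynomial-time rounding attains this bound. The first term is the price of convexity. The second is, conditionally, the price of tractability.

Two questions remain. For $n<c_2k^{12}$, our upper and lower bounds may differ by a factor $O(\ln(en/k))$. Also, our lower bounds concern convex relaxations of the feasible set, and they do not exclude better approximation algorithms of another kind.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

We may ignore the zero rows and columns of $X$. Let $d_i=\sum_l|X_{il}|>0$ and $D=\operatorname{Diag}(d)$, so that $\operatorname{tr}D\le k$. The matrix $D-X$ is diagonally dominant with nonnegative diagonal, hence $X\preceq D$. Also, $X\preceq I$.

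**Part (i).** Let $\zeta_i=\min\{1,d_i\}$. Split any vector as $v=v'+v''$, where $v'$ is its restriction to $\{i:d_i\le1\}$. Then

$$
v^\top Xv\le2v'^\top Xv'+2v''^\top Xv''\le2v'^\top Dv'+2\|v''\|_2^2=2v^\top\Delta v.
$$

**Part (ii).** The spectral decomposition of $X$ gives a cover of cost at most $1+n/k\le2n/k$.

For a second cover, let $\theta=\sqrt{s/k}\le1$. Expanding $(\theta D-X)D^{-1}(\theta D-X)\succeq0$ gives

$$
X\preceq2X\preceq\theta D+\theta^{-1}XD^{-1}X.
$$

Thus the vectors $\sqrt{\theta d_i}\,e_i$ and $Xe_i/\sqrt{\theta d_i}$ form a cover. From $X\preceq D$ we get $XD^{-1}X\preceq X$, and so

$$
\sum_u\|u\|_2^2\le\theta k+\frac1\theta\le2\sqrt{sk}.
$$

Since $\|Xe_i\|_1=d_i$, we also have

$$
\frac sk\sum_u\|u\|_1^2\le\frac sk\Big(\theta k+\frac k\theta\Big)\le2\sqrt{sk}.
$$

Take the cheaper of the two covers. □

### A.2. Proof of Lemma 2

Scaling $T_j$ and $p_j$ down by a common factor only makes (ii) harder. We may therefore assume that $\Lambda_j(T_j^\top T_j)=j\mu$.

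Let $\lambda_{jr}=\lambda_r(T_j^\top T_j)$, with orthonormal eigenvectors $v_{jr}$. Independently for each $j$, choose $r\in[j]$ with probability $\lambda_{jr}/(j\mu)$ and set $b_j=v_{jr}/\sqrt{\lambda_{jr}}$. Then

$$
\mathbb E\,b_jb_j^\top\preceq\frac{I}{j\mu},\qquad\mathbb E\|b_j\|_2^2\le\frac1\mu,\qquad\|b_j\|_2^2\ge\frac1{t\mu}.
$$

**Part (i).** Let

$$
\rho:=\max_\epsilon\Big\|\sum_j\epsilon_jb_j\Big\|_2=\max_{\|v\|_2\le1}\sum_j|b_j^\top v|,
$$

and let $\xi_j$ be independent random signs. The contraction principle [15, Lemma 26.9] states that $\mathbb E\sup_{a\in\mathcal A}\sum_j\xi_j\phi(a_j)\le\mathbb E\sup_{a\in\mathcal A}\sum_j\xi_ja_j$ for bounded $\mathcal A\subset\mathbb R^t$ and $1$-Lipschitz $\phi$. Symmetrization followed by contraction gives

$$
\begin{aligned}
\mathbb E\rho&\le\max_{\|v\|_2\le1}\sum_j\mathbb E|b_j^\top v|+2\,\mathbb E\max_{\|v\|_2\le1}\sum_j\xi_j|b_j^\top v|\\
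&\le\sum_j(j\mu)^{-1/2}+2\,\mathbb E\Big\|\sum_j\xi_jb_j\Big\|_2\le4\sqrt{t/\mu}.
\end{aligned}
$$

By Markov's inequality, $\rho\le32\sqrt{t/\mu}$ with probability at least $7/8$.

**Part (ii).** This is Bang's argument [1]. The vector $T_jb_j$ has unit norm, and $T_j^\top T_jb_j=b_j/\|b_j\|_2^2$. Let $h_j=\|b_j\|_2^2\,(T_jb_j)^\top p_j$ and $y=\sum_i\epsilon_ib_i$. Taking the inner product with $T_jb_j$ gives

$$
\|p_j+T_jy\|_2\ge\frac{|h_j+b_j^\top y|}{\|b_j\|_2^2}.
$$

Consider $\Psi(\epsilon)=\frac12\|y\|_2^2+\sum_j\epsilon_jh_j$. If constraint $j$ fails, then flipping $\epsilon_j$ increases $\Psi$ by

$$
2\|b_j\|_2^2-2\epsilon_j(h_j+b_j^\top y)>\|b_j\|_2^2\ge\frac1{t\mu}.
$$

Start from signs with $\epsilon_jh_j=|h_j|$. Then $\Psi$ can increase by at most $\rho^2/2$ in total. On the event of Part (i), all constraints therefore hold after at most $t\mu\rho^2/2\le512t^2$ flips. □

### A.3. Proof of Lemma 3

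We sample and then repair, as in the alteration method for covering problems [16]. The repairs are chosen so that they preserve a bound on pairwise correlations.

**Step 1 (sampling distributions).** Let $q_j(u)=u^\top B_ju$ and $q(u)=\sum_jq_j(u)$, so that $\sum_uq(u)=t$. Let $v$ equal $u/\sqrt{q(u)}$ with probability $q(u)/t$. Then

$$
\sum_jq_j(v)=1,\qquad\mathbb E\,q_j(v)=\frac1t,\qquad\theta_j:=t\,\mathbb E\,q_j(v)^2\in(0,1].
$$

Let $m=4t+1$ and draw the following vectors independently.

- The *samples* $y_1,\dots,y_m$ are copies of $v$.
- For $j\in[t]$, the *repair* $y_{m+j}$ is $v'/\sqrt{q_j(v')}$, where $v'$ has the law of $v$ reweighted by $t\,q_j(v)^2/\theta_j$. Thus $q_j(y_{m+j})=1$.

Set $\pi_a=1$ for $a\le m$ and $\pi_{m+j}=\theta_j$. Let $\phi\ge0$ be any function with $\phi(\gamma u)=\gamma^2\phi(u)$ for all scalars $\gamma$. Then $\theta_j\mathbb E\phi(y_{m+j})=t\,\mathbb E[q_j(v)\phi(v)]$ and $t\,\mathbb E\phi(v)\le\sum_u\phi(u)$. Since $m+t\le6t$,

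$$
\sum_a\pi_a\mathbb E\phi(y_a)=(m+t)\,\mathbb E\phi(v)\le6\sum_u\phi(u).\tag{9}
$$

**Step 2 (use of repairs).** Let $\chi_a=1$ for $a\le m$. Let $\chi_{m+j}$ be the indicator of the event $\sum_{a\le m}q_j(y_a)<1$. By construction, $\sum_a\chi_aq_j(y_a)\ge1$ for every $j$.

We bound the probability of a repair as in [13]. For $\gamma\ge0$, the inequality $e^{-\tau}\le1-\tau+\tau^2/2$ on $\tau\ge0$ gives

$$
\mathbb Ee^{-\gamma q_j(v)}\le\exp\Big(-\frac\gamma t+\frac{\gamma^2\theta_j}{2t}\Big).
$$

Condition on any one sample $y_a$, use only the other $4t$ samples, and choose $\gamma=3/(4\theta_j)$. This yields

$$
\mathbb P(\chi_{m+j}=1\mid y_a)\le e^{-3\gamma+2\gamma^2\theta_j}=e^{-9/(8\theta_j)}\le\theta_j^2.
$$

The indicators are independent of the repairs, and $\min\{\theta_j^2,\theta_{j'}^2\}\le\theta_j\theta_{j'}$. Hence, for all distinct $a,b\in[m+t]$,

$$
\mathbb E[\chi_a\mid y_a]\le\pi_a,\qquad\mathbb E[\chi_a\chi_b\mid y_a,y_b]\le\pi_a\pi_b.\tag{10}
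$$

**Step 3 (random signs).** Let $x_0=\sum_a\xi_a\chi_ay_a$ with fresh independent random signs $\xi_a$. Then $\mathbb E\|x_0\|_2^2=\sum_a\mathbb E[\chi_a\|y_a\|_2^2]$ and $\|x_0\|_1^2\le6t\sum_a\chi_a\|y_a\|_1^2$. The two norm bounds follow from (9) and (10).

Next, $x_0^\top B_jx_0\ge1+Z_j$, where $Z_j=\sum_{a\ne b}\xi_a\xi_b\chi_a\chi_b\,y_a^\top B_jy_b$. Let $M=\sum_a\pi_a\mathbb E\,y_ay_a^\top$. Applying (9) to squares of linear functions gives $M\preceq6Y$. By (10) and the independence of the $y_a$,

$$
\mathbb EZ_j^2=2\sum_{a\ne b}\mathbb E\big[\chi_a\chi_b(y_a^\top B_jy_b)^2\big]\le2\operatorname{tr}((B_jM)^2)\le72\operatorname{tr}((B_jY)^2)\le72\beta.
$$

The middle inequality uses $0\preceq B_j^{1/2}MB_j^{1/2}\preceq6B_j^{1/2}YB_j^{1/2}$. Hence $\mathbb P(|Z_j|>1/2)\le288\beta$. □

### A.4. Proof of Lemma 4

After changing the signs of coordinates, we may assume that $x\ge0$. Let $\tau=2\|x\|_1/k$ and consider the polytope

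$$
\{v:\ 0\le v_i\le\max\{x_i,\tau\}\ \ \forall i,\quad v^\top A_jx=x^\top A_jx\ \ \forall j\}.
$$

It contains $x$. Let $x'$ be a vertex minimizing $\sum_iv_i$.

At most $s\le k/2$ coordinates of $x'$ lie strictly between their bounds. At most $\|x\|_1/\tau=k/2$ coordinates lie at their upper bounds. Thus $\|x'\|_0\le k$ and $\|x'\|_2^2\le\|x\|_2^2+k\tau^2$, as required.

Finally, $(x^\top A_jx)^2=(x'^\top A_jx)^2\le(x'^\top A_jx')(x^\top A_jx)$, so $x'^\top A_jx'\ge x^\top A_jx$. □

### A.5. Proof of Lemma 5

We assign the labels $s,s-1,\dots,1$ in this order. Each round adds to $S$ at most as many features as it labels groups, so $|S|\le s$ at the end. We use Ky Fan's inequality: $\Lambda_j(M_{S,S})\ge\sum_{i\in J}M_{ii}$ whenever $M\succeq0$, $J\subseteq S$ and $|J|\le j$.

Suppose that $t$ groups are unlabeled.

**Case a.** Some unlabeled group has a diagonal entry of at least $t/(512k)$. Give it label $t$ and add that feature to $S$.

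**Case b.** Otherwise, form $J$ by including each $i$ independently with probability $\zeta_it/(8k)$. Then $\mathbb P(|J|>t/2)\le1/4$.

For an unlabeled group $j$, the sum $\sum_{i\in J}(A_j)_{ii}$ has mean at least $t/(16k)$. Its variance is at most $t/(512k)$ times its mean. By Chebyshev's inequality, it falls below $t/(32k)$ with probability at most $1/8$. By Markov's inequality, this happens for more than $t/2$ groups with probability at most $1/4$.

Hence, with probability at least $1/2$, we have $|J|\le t/2$ and at least $\lceil t/2\rceil$ groups have a sum of at least $t/(32k)$. Resample until this occurs. Add $J$ to $S$ and give $\lceil t/2\rceil$ of these groups the labels $\lfloor t/2\rfloor+1,\dots,t$. Each such label $j$ satisfies $|J|\le j\le t$, so the required bound holds. □

### A.6. Proof of Lemma 7

Let $\Phi=e^{\alpha^2m}\le2N^{1/16}$. For fixed $g,g''$ and uniform $g'$, independence across coordinates gives

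$$
\mathbb Ef_\alpha(g,g')=1,\qquad\mathbb Ef_\alpha(g,g')^2=(1+\alpha^2)^m\le\Phi,\qquad\mathbb Ef_\alpha(g,g')^4=(1+6\alpha^2+\alpha^4)^m\le\Phi^7,
$$

as well as

$$
\mathbb E\big[f_\alpha(g,g')\,g^\top g'/m\big]=\alpha,\qquad\mathbb E\big[f_\alpha(g,g')f_\beta(g',g'')\big]=f_{\alpha\beta}(g,g'').\tag{11}
$$

Moreover, $0\le f_{\alpha^2},f_{\alpha^3}\le\Phi$ everywhere.

**Part (i).** Given $g_i$, the variables $f_\alpha(g_i,g_l)$ for $l\ne i$ are independent with mean $1$. Their centered sum has fourth moment $O(N^2\Phi^7)$. Thus row $i$ has sum above $2$ with probability $O(\Phi^7/N^2)$. By a union bound, (i) fails with probability $O(N^{-9/16})$.

**Part (ii).** We have $\operatorname{tr}(AH)=\frac2N\sum_{i<l}f_\alpha(g_i,g_l)A_{il}$, which has mean $(N-1)\alpha$ by (11). Each summand depends only on the entrywise product of $g_i$ and $g_l$, and these products are pairwise independent. Since $|A_{il}|\le1$, the variance is at most $2\Phi$. As $\alpha^2\ge1/(32k)$, Chebyshev's inequality shows that (ii) fails with probability $O(k\Phi/N^2)$.

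**Part (iii).** For $r=2,3$, let $F_r$ have entries $f_{\alpha^r}(g_i,g_l)/N$, including on the diagonal. By the Schur product theorem, $F_r\succeq0$. We claim that

$$
\mathbb E\|H^2-F_2\|_F^2+\mathbb E\|HF_2-F_3\|_F^2=O(\Phi^7/N).\tag{12}
$$

For $i\ne l$,

$$
N(H^2)_{il}=\frac1N\sum_{h\ne i,l}f_\alpha(g_i,g_h)f_\alpha(g_h,g_l),\qquad N(HF_2)_{il}=\frac1N\sum_{h\ne i}f_\alpha(g_i,g_h)f_{\alpha^2}(g_h,g_l).
$$

Every summand has second moment at most $\Phi^3$, as one sees by conditioning on $g_h$. Given $g_i$ and $g_l$, the $N-2$ summands with $h\notin\{i,l\}$ are independent. By (11), their conditional means are $N(F_2)_{il}\le\Phi$ and $N(F_3)_{il}\le\Phi$, respectively. Hence each off-diagonal entry of $N(H^2-F_2)$ and of $N(HF_2-F_3)$ has second moment $O(\Phi^3/N)$. By Jensen's inequality, each diagonal entry of these two matrices has second moment $O(\Phi^7)$. Summing over all entries and dividing by $N^2$ proves (12).

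By Markov's inequality, with probability at least $0.9$, both differences in (12) have operator norm at most some $\eta=O(N^{-9/32})$. Suppose that this event and (i) both hold. Let $v$ be a unit eigenvector of $H$ with eigenvalue $-\nu<0$. Then $\nu\le2$ by (i), and

$$
v^\top F_2v\ge\nu^2-\eta,\qquad-\nu\,v^\top F_2v=v^\top HF_2v\ge v^\top F_3v-\eta\ge-\eta.
$$

Therefore $\nu^3\le\eta(1+\nu)\le3\eta$, so $\nu=O(N^{-3/32})$. Since $N\ge c_1k^{11}$, this is at most $1/k$ for large $c_1$.

For large $c_1$, the failure probabilities in Parts (i) and (ii) also sum to at most $0.1$, which completes the proof. □
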